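# Well-Behaved Active Integrity Constraints: PSPACE-Hardness of Existence and of the Induced Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenu and Bourgaux proposed three conditions on active integrity constraints (AICs): closure under resolution, preservation of update actions under resolution, and their preservation under strengthening. We call a set of AICs well-behaved if it satisfies all three, and we ask whether constraints can be brought into this form. For ground constraints with at most two literals this is always possible, but it fails for the axioms of a strict partial order. For ground constraints with at most four literals, deciding whether an equivalent well-behaved set exists is PSPACE-hard, and the smallest obstruction can involve exponentially many implied constraints. Moreover, there are such constraints that do have well-behaved equivalents, but for which repair checking is PSPACE-hard whichever equivalent is chosen. Finally, we give a fixed set of AICs, grounded over the active domain, for which reasoning with the least well-behaved extension is PSPACE-hard in data complexity. The problem is PSPACE-complete for a relaxed completion that discards subsumed constraints.

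## 1 Introduction

A database that violates its integrity constraints usually has many repairs. *Active integrity constraints* (AICs) narrow the choice by listing, for each constraint, the insertions and deletions that may be used to fix a violation (Flesca, Greco, and Zumpano 2004). These lists have been interpreted in several ways, giving founded (Caroprese et al. 2006), justified (Caroprese and Truszczyński 2011), well-founded (Cruz-Filipe et al. 2013) and grounded repairs (Cruz-Filipe 2016). The notions differ, but for ground AICs their usual reasoning tasks all lie within the second level of the polynomial hierarchy.

While comparing AICs with prioritized databases, Bienvenu and Bourgaux (2023) identified three conditions that exclude anomalous specifications:

- Constraints obtainable by resolution should be stated explicitly.
- They should inherit the update actions of their premises.
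- Adding literals to a constraint should never enable a new action.

The first two conditions make founded, grounded and justified repairs coincide (their Proposition 9). All three are assumed in their reductions from AICs to prioritized databases (their Propositions 11 and 12). They observe that ground AICs can always be made to satisfy the first two, at a possibly exponential cost. The reach of their reductions thus depends on whether all three conditions can be met, and on what meeting them does to the repairs. We are not aware of earlier work on either question.

We first study existence. We allow the constraints to be replaced by any logically equivalent ones, with any update actions. Even so, the axioms of a strict partial order have no well-behaved form. For ground constraints with at most four literals, deciding existence is PSPACE-hard (Theorem 1), and a failure may be invisible in every subexponential family of resolvents (Theorem 2).

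We then turn to constraints that do have a well-behaved form. Here the three conditions can dictate preferences although the user has expressed none. For every language in PSPACE, we construct ground constraints of polynomial size such that *every* equivalent well-behaved set permits a certain deletion exactly on the inputs in the language (Theorem 3). Unless the polynomial hierarchy collapses, the resulting repairs cannot be described by AICs of polynomial size, even with auxiliary facts (Corollary 1).

Lastly, we consider completing a given set of AICs by propagating its actions. For one fixed set, grounded over the active domain, repair checking and query answering become PSPACE-hard in data complexity. This is not an artifact of keeping redundant resolvents: if only minimal constraints are kept, the problems are PSPACE-complete (Theorem 4).

The lower bounds share one mechanism. Resolution carries an action to a larger constraint that records the next configuration of a machine. Strengthening then carries it to a smaller constraint that has forgotten an older configuration. Alternating the two moves an action along an exponentially long computation. All our lower bounds use propagation under strengthening, so they say nothing about sets that satisfy only the first two conditions.

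Polynomial space also arises in the dynamic logic account of AICs by Feuillade, Herzig, and Rantsoudis (2019). There the database may be updated repeatedly, whereas our hard instances concern a single deletion. In propositional logic, Kullmann, Lynce, and Marques-Silva (2006) study which clauses can take part in a resolution refutation, and Gopalan et al. (2009) show that connectivity of the solution space is PSPACE-complete. Our proofs use standard tools: the completeness of resolution for prime implicants (Quine 1955), dual-rail encodings, and undirected configuration graphs (Lewis and Papadimitriou 1982). Corollary 1 follows the usual pattern of non-compilability arguments (Cadoli et al. 2002).

The appendix contains complete proofs.

## 2 Preliminaries

**Constraints.** A database is a finite set of facts. A *body* is a finite consistent set of ground literals. We identify the ground constraint $\ell_1\wedge\dots\wedge\ell_j\to\bot$ with its body. A database satisfies a family $\mathcal F$ of constraints if no member of $\mathcal F$ is true in it. Two families are *equivalent* if the same databases satisfy them.

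Constraints are safe: each term of a negative literal also occurs in a positive one. In particular, the empty database satisfies them. In the ground reductions, all facts are unary atoms over a single constant, so one positive literal ensures safety.

**Resolution.** Two bodies *clash* on a fact $\alpha$ if one contains $\alpha$ and the other $\neg\alpha$. If they clash on exactly one fact, called the *pivot*, their *resolvent* is their union without $\alpha$ and $\neg\alpha$. We write $\mathit{Res}(\mathcal F)$ for the closure of $\mathcal F$ under resolvents.

A body is *forbidden* by $\mathcal F$ if it is false in every database that satisfies $\mathcal F$. It is *prime* if it is minimal with this property. The prime bodies are exactly the minimal members of $\mathit{Res}(\mathcal F)$ (Quine 1955).

**AICs and repairs.** Let $\mathit{fix}(\alpha)=-\alpha$ and $\mathit{fix}(\neg\alpha)=+\alpha$. A ground AIC is a body $B$ together with a non-empty set of *actions* $\mathsf{upd}(B)\subseteq\{\mathit{fix}(\ell)\mid\ell\in B\}$.

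A set $\eta$ of non-ground AICs may use variables, constants and inequalities. Its set of instances over the active domain of a database $\mathcal D$ is $gr_{\mathcal D}(\eta)$. Instances with complementary literals are discarded, although our constructions produce none.

A *repair* of $\mathcal D$ is a database $\mathcal R$ that satisfies the constraints and for which the symmetric difference $\mathcal R\Delta\mathcal D$ is inclusion-minimal. It is *founded* if, for each $\alpha\in\mathcal R\Delta\mathcal D$, the action performed on $\alpha$ belongs to an AIC whose body is true in $\mathcal R\Delta\{\alpha\}$. *Repair checking* asks whether a given database is a founded repair. A conjunctive query holds under *brave* semantics if it holds in some founded repair, and under *CQA* semantics if it holds in all of them.

**Well-behaved sets.**

**Definition 1.** An assignment of non-empty action sets to a family $\mathcal B$ of bodies is *coherent* if:

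- **(R)** whenever $B_1,B_2\in\mathcal B$ have a resolvent $B\in\mathcal B$ with pivot $\alpha$, we have $\mathsf{upd}(B_1)\setminus\{+\alpha,-\alpha\}\subseteq\mathsf{upd}(B)$;
- **(S)** whenever $B'\subseteq B$ are both in $\mathcal B$, we have $\mathsf{upd}(B)\subseteq\mathsf{upd}(B')$.

A set of ground AICs is *well-behaved* if its bodies are closed under resolvents and its actions are coherent.

These are the three conditions of Bienvenu and Bourgaux, stated for sets with one AIC per body. Merging AICs with equal bodies preserves their conditions and the founded repairs, so nothing is lost. By their Proposition 9, the founded, grounded and justified repairs of a well-behaved set coincide. We therefore work with founded repairs throughout.

## 3 Existence of Well-Behaved AICs

In this section, we show that well-behaved sets need not exist, and we develop the construction used in the lower bounds.

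### 3.1 Constraints with Two or Three Literals

Passing to equivalent constraints does not allow one to avoid any prime body.

**Lemma 1.** *Let $\eta$ be well-behaved and equivalent to $\mathcal F$. The minimal bodies of $\eta$ are the prime bodies of $\mathcal F$. In particular, if all members of $\mathcal F$ are prime, then every member of $\mathit{Res}(\mathcal F)$ is a body of $\eta$.*

**Proposition 1.** *Every family of ground constraints with at most two literals each is equivalent to a well-behaved set of AICs.*

With three literals, this fails for familiar constraints.

**Example 1.** Ground $R(x,y)\wedge R(y,z)\to R(x,z)$ and $R(x,x)\to\bot$ over a domain with distinct constants $a,b,c$. Abbreviate $R(x,y)$ by $xy$. The following bodies are prime:
$$\{ab,ba\},\quad\{ac,ca\},\quad\{bc,cb\},\quad\{ac,cb,\neg ab\},\quad\{bc,ca,\neg ba\}.$$
Resolving the first with the last two gives $\{ac,ca,bc,cb\}$. By (S), an action of this body must be an action of both $\{ac,ca\}$ and $\{bc,cb\}$, which are disjoint. Hence no equivalent set of AICs is well-behaved.

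### 3.2 Moving Actions through a Network

A *slot* $x$ is a pair of facts $x^0,x^1$. For a bit $b$, the *label* $[x{=}b]$ is $\{x^b,\neg x^{1-b}\}$. A *labelling* is a consistent union of labels. Two labellings that disagree on a slot clash on both of its facts, so these facts will never be pivots.

Fix $n\ge2$. A *word* is an element of $\{0,1\}^n$. It is a *start word* if it begins with $1$, and a *trap word* if it begins with $01$. For each $k\in\mathbb Z_3$, *register* $k$ consists of the slots $(k,1),\dots,(k,n)$. We write $[k:u]$ for the labelling that stores the word $u$ in register $k$.

We also fix a labelling $\Theta$ of slots outside the registers. It is empty until Section 5. A labelling is *clean* if it is consistent with $\Theta$. Put
$$\Lambda_k(u,v)=\Theta\cup[k:u]\cup[k+1:v].$$

**Definition 2.** A *network* is a finite directed multigraph without loops, whose nodes are fresh facts and whose edges carry non-empty labellings. Its nodes are partitioned into sets $N_0,N_1,N_2$ and six *exits* $s_k,t_k$. Each $N_k$ contains a *checkpoint* $c_k$. For each $k$:

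- there is an edge from $c_k$ to $s_k$ labelled $[(k,1){=}1]$;
- there is an edge from $c_k$ to $t_k$ labelled $[(k,1){=}0]$.

Every other edge leads from $(N_k\setminus\{c_k\})\cup\{c_{k+1}\}$ into $N_k$, for some $k$.

A *$k$-pass* is a walk from $c_{k+1}$ to $c_k$ with no checkpoint in between. The network *implements* a relation $\leadsto$ on words if, for each $k$, the clean labellings that arise as the union along a $k$-pass are exactly the $\Lambda_k(u,v)$ with $u\leadsto v$. It is *simple* if $\Theta=\emptyset$ and each edge carries a single label.

A labelling *enables* a walk if it contains the labellings of all its edges. Note that a walk starting in $N_k$ meets $c_k$ before any other checkpoint or exit.

Let $\lambda$ and $\mu$ be two more facts. A network gives rise to the following bodies.

| Name | Body | Range |
|---|---|---|
| step | $\{p,\neg q\}\cup\Lambda$ | edges from $p$ to $q$ labelled $\Lambda$ |
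| exclusion | $\{c_k,c_{k+1},\lambda,\mu\}$ | $k\in\mathbb Z_3$ |
| start | $\{s_k,\lambda,\mu\}$ | $k\in\mathbb Z_3$ |
| trap | $\{t_k,\mu\}\cup[(k,2){=}1]$ | $k\in\mathbb Z_3$ |

The family $\mathcal F_0$ consists of the steps, exclusions and starts, and $\mathcal F_1$ also contains the traps. Exclusions, starts and traps are called *terminals*.

**Lemma 2.** *Every member of $\mathit{Res}(\mathcal F_i)$, for $i\in\{0,1\}$, has one of two forms.*

1. *A **link** is a body $\{p,\neg q\}\cup\Lambda$, where the labelling $\Lambda$ enables a non-empty walk from $p$ to $q$.*
2. *A **stop** is a body $P\cup\Lambda\cup K$, where $P$ is a non-empty set of nodes, $\Lambda$ is a labelling and $K\subseteq\{\lambda,\mu\}$. It has an **origin**: a terminal $P_0\cup\Lambda_0\cup K$ of $\mathcal F_i$ such that $\Lambda_0\subseteq\Lambda$ and each node of $P_0$ is reached from $P$ by a possibly empty walk enabled by $\Lambda$.*

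From now on, suppose that the network implements $\leadsto$. A *token for $(k,u)$* is a body $\{c_k,\lambda,\mu\}\cup\Lambda$ whose labelling $\Lambda$ is contained in $\Lambda_{k-1}(u',u)$ for some word $u'$. For $u\leadsto v$, define
$$\mathit{Link}_k(u,v)=\{c_{k+1},\neg c_k\}\cup\Lambda_k(u,v),\qquad \mathit{Tok}_k(u,v)=\{c_{k+1},\lambda,\mu\}\cup\Lambda_k(u,v).$$

Resolving a token for $(k,u)$ with $\mathit{Link}_k(u,v)$ writes $v$ into register $k+1$. The resolvent contains $\mathit{Tok}_k(u,v)$, a token for $(k+1,v)$ in which register $k-1$ is free again. The action $-\lambda$ must follow both moves.

**Lemma 3.** *Consider a well-behaved set whose bodies include $\mathcal F_0$, and let $u_0\leadsto\dots\leadsto u_m$ with $m\ge1$. Suppose that one of the following holds:*

- *$-\lambda$ is an action of a token for $(k,u_0)$;*
- *$u_0$ is a start word and $-\lambda$ is an action of $\{s_k,\lambda,\mu\}$.*

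*Then $-\lambda$ is an action of $\mathit{Tok}_{k+m-1}(u_{m-1},u_m)$. If the bodies include $\mathcal F_1$, then $u_m$ is not a trap word.*

We must also show that no other combination of (R) and (S) carries $-\lambda$ further. Let $W$ be a set of words. A labelling $\Lambda$ is *good for $k$* if $W$ contains every word $u$ for which $\Lambda\cup[k:u]$ is consistent. A stop is *marked* if it has the form $\{p,\lambda,\mu\}\cup\Lambda$ and, for some $k$,

- $p=s_k$, or
- $p\in N_k$, and $\Lambda$ is not clean or is good for $k$.

The *$W$-assignment* gives the action $+q$ to each link $\{p,\neg q\}\cup\Lambda$ and the action $-\mu$ to each stop. Each marked stop also receives $-\lambda$.

**Lemma 4.** *Let $W$ contain all start words. Suppose that either*

1. *$\mathcal B\subseteq\mathit{Res}(\mathcal F_0)$, or*
2. *$\mathcal B\subseteq\mathit{Res}(\mathcal F_1)$, $\Theta=\emptyset$, and $W$ contains no trap word.*

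*Suppose also that $u\in W\Leftrightarrow v\in W$ whenever $u\leadsto v$ and a member of $\mathcal B$ contains some $\Lambda_k(u,v)$. Then the $W$-assignment is coherent on $\mathcal B$.*

### 3.3 Forcing an Action

So far, nothing obliges a well-behaved set to use $-\lambda$ at all. We force it by the argument of Example 1. Take fresh facts $d,e_0,e_1,e_2$ and put $Z_k=[(k,1){=}0]$. The family $\mathcal F_2$ extends $\mathcal F_1$ with
$$G^1_k=\{s_k,\neg e_k\}\cup Z_k,\qquad G^2_k=\{e_k,d,\lambda,\mu\},\qquad G^3_k=\{d,\lambda\}\cup Z_k\qquad(k\in\mathbb Z_3).$$
The resolvent of $G^1_k$ and $G^2_k$ is $G^4_k=\{s_k,d,\lambda,\mu\}\cup Z_k$. It contains both $G^3_k$ and the start $\{s_k,\lambda,\mu\}$, and these share only $\lambda$.

**Lemma 5.** *For a simple network:*

1. *$\mathit{Res}(\mathcal F_2)$ consists of $\mathit{Res}(\mathcal F_1)$ and the twelve bodies $G^i_k$.*
2. *Every member of $\mathcal F_2$ is prime and has at most four literals.*
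3. *A $W$-assignment that is coherent on some $\mathcal B\subseteq\mathit{Res}(\mathcal F_1)$ extends coherently to the bodies $G^i_k$.*
4. *In every well-behaved set equivalent to $\mathcal F_2$, each start has the action $-\lambda$.*

## 4 Complexity Analysis

We now apply the construction to computations. Relations decidable in logarithmic space are implemented by simple networks of polynomial size (Appendix B). This includes the one-step relation of a polynomial-space machine.

**Theorem 1.** *Deciding whether a family of ground constraints is equivalent to some well-behaved set of AICs is PSPACE-hard, even if every constraint has at most four literals.*

*Proof Sketch.* Encode the initial configuration as a start word and the accepting configurations as trap words. If the machine accepts, the forced action $-\lambda$ reaches a trap, contradicting Lemma 3. Otherwise, Lemmas 4 and 5 provide a well-behaved set. ∎

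**Remark 1.** The problem is in EXPTIME. By Lemma 1, it suffices to consider the resolution closure of the prime bodies. Give each body all its possible actions, and repeatedly delete any action that cannot be passed on as (R) and (S) require. A well-behaved equivalent exists iff no action set becomes empty.

Example 1 is refuted by a handful of bodies. In general there is no such short explanation, and this holds without any complexity assumption.

**Theorem 2.** *For every $m\geq 1$ there is a family $\mathcal F$ of $m^{O(1)}$ prime ground constraints, each with at most four literals, such that:*

1. *no well-behaved set is equivalent to $\mathcal F$;*
2. *every subfamily of $\mathit{Res}(\mathcal F)$ with fewer than $2^m/3$ members has a coherent assignment.*

We next examine the repairs when a well-behaved set does exist. For $u\leadsto v$, let the database $\mathcal D(u,v)$ consist of:

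- the facts $\lambda$ and $\mu$;
- the positive literals of $\Lambda_0(u,v)$;
- all nodes reached from $c_1$ by possibly empty walks that $\Lambda_0(u,v)$ enables.

**Lemma 6.** *Let $\mathcal D=\mathcal D(u,v)$. Let $\eta$ be equivalent to $\mathcal F_0$ or to $\mathcal F_2$, and in the latter case suppose that neither $u$ nor $v$ is a trap word. Then $\mathcal D\setminus\{\lambda\}$ is the only repair of $\mathcal D$ without $\lambda$, and the only one satisfying $c_0\wedge c_1\wedge\mu$. It is founded iff $-\lambda$ is an action of a body of $\eta$ that is true in $\mathcal D$.*

**Theorem 3.** *Let $L\in\mathrm{PSPACE}$. From $1^m$ one can compute in polynomial time a family $\mathcal C_m$ of ground constraints with at most four literals each, and from each input $w$ of length $m$ a database $\mathcal D_w$, such that:*

1. *some well-behaved set is equivalent to $\mathcal C_m$;*
2. *for **every** well-behaved set equivalent to $\mathcal C_m$, the database $\mathcal D_w\setminus\{\lambda\}$ is a founded repair of $\mathcal D_w$ iff $w\in L$.*

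*Proof Sketch.* Let $\leadsto$ follow the machine in both directions. Accepting configurations are start words and rejecting ones are trap words. If $w\in L$, the action $-\lambda$ must travel from the accepting configuration back to $\mathcal D_w$. If $w\notin L$, allowing it in $\mathcal D_w$ would send it to a trap. ∎

By Lemma 6, the same equivalence holds for brave entailment of $c_0\wedge c_1\wedge\mu$ and for failure of CQA entailment of $\lambda$. It also rules out a compact simulation of the well-behaved sets.

**Corollary 1.** *Let $L$ be PSPACE-complete, and let $\eta_m$ be any well-behaved set equivalent to $\mathcal C_m$. Fix one of the founded, well-founded, grounded and justified semantics. Suppose there are sets $\theta_m$ of ground AICs of size polynomial in $m$, possibly with auxiliary facts, such that the repairs of each $\mathcal D_w$ under $\theta_m$, restricted to the facts of $\mathcal C_m$, are its founded repairs under $\eta_m$. Then $\mathrm{PSPACE}\subseteq\Sigma^p_2/\mathrm{poly}$, and the polynomial hierarchy collapses.*

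## 5 Completing a Given Set of AICs

Suppose now that the user supplies the actions, and we add only what the three conditions demand.

**Definition 3.** A *well-behaved extension* of a set $\eta$ of ground AICs is an equivalent well-behaved set that contains each body of $\eta$ with at least the same actions. It is *least* if its bodies and their actions occur in every well-behaved extension.

Example 1 suggests relaxing the conditions by discarding non-minimal resolvents and passing on actions only where they apply. The resulting completion always exists.

**Definition 4.** The *reduced completion* of $\eta$ consists of the prime bodies of $\eta$, with the least action sets satisfying the following rule. For a prime body $B$ and $\ell\in B$, the action $\mathit{fix}(\ell)$ belongs to $B$ if it belongs to

1. an AIC of $\eta$ whose body contains $B$, or
2. a prime body whose resolvent with some prime body contains $B$.

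A prime body that receives no action is kept as an ordinary constraint.

The relaxation does not remove the hardness.

**Theorem 4.** *Consider repair checking and query answering under brave and CQA semantics, in data complexity.*

1. *For every fixed set $\eta$ of AICs, these problems are in PSPACE with respect to the reduced completion of $gr_{\mathcal D}(\eta)$.*
2. *There is a fixed set $\eta$ such that $gr_{\mathcal D}(\eta)$ has a least well-behaved extension for every $\mathcal D$, and the three problems are PSPACE-hard both with respect to this extension and with respect to the reduced completion.*

*Proof Sketch.* For (1), guess the prime bodies that an action visits, one at a time. For (2), finitely many rules describe a network that checks one step of a cellular automaton, using a successor table $\Theta$ stored in the database. Grounding also produces edges for false successor tables. However, every clean pass reads all of $\Theta$, so these edges cannot influence a token that contains such a pass. ∎

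## 6 Conclusion and Future Work

The three conditions of Bienvenu and Bourgaux cannot serve as a general normal form for AICs. Some simple constraints admit no well-behaved equivalent, and recognizing the ground constraints that do is PSPACE-hard. When an equivalent exists, the conditions alone may force choices of repair that are PSPACE-hard to predict. Propagating a user's actions remains hard when subsumed constraints are discarded.

These results concern sets that are logically equivalent to the given constraints. They do not affect the translation that Bienvenu and Bourgaux build from the conflicts of a single database.

We have not determined the complexity of existence for constraints with three literals, nor proved an upper bound matching Theorem 1. Our steps contain two negative literals, so the case of Horn constraints also deserves study. Finally, the lower bound of Theorem 4 uses the fact that grounding ranges over exactly the active domain. It would be useful to know whether grounding with additional constants lowers the complexity.

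## A Proofs for Section 3

**Proof of Lemma 1.** Equivalent families forbid the same bodies, so they have the same prime bodies. The bodies of $\eta$ are closed under resolvents, so by Quine's theorem the minimal ones are the prime ones. The last claim follows from the same closure. ∎

**Proof of Proposition 1.** Resolution preserves the bound of two literals, so prime bodies have at most two. Suppose that two prime bodies have a resolvent. Neither is a singleton, since otherwise the resolvent would be a forbidden proper subset of the other. They are therefore $\{\alpha,\ell\}$ and $\{\neg\alpha,\ell'\}$. Neither $\{\ell\}$ nor $\{\ell'\}$ is forbidden, so the resolvent $\{\ell,\ell'\}$ is prime.

Thus the prime bodies are closed under resolvents. They are also pairwise incomparable, so giving each of them all its possible actions is coherent. ∎

**Proof of Lemma 2.** Steps are links, and each terminal is a stop with itself as origin. Consider a resolvent of two bodies of the stated forms. The facts $\lambda,\mu$ occur only positively, and clashes on slot facts come in pairs. Hence the pivot is a node $q$, and one premise is a link $\{p,\neg q\}\cup\Lambda$.

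The resolvent arises from the other premise by replacing $q$ with $p$ and adding $\Lambda$. Prefixing the walk from $p$ to $q$ to the walks that start at $q$ shows that the resolvent has the same form as that premise, with the same origin if it is a stop. ∎

**Proof of Lemma 3.** We begin with an observation.

**(P)** Let $p_0,\dots,p_j$, with $j\ge1$, be a path without repeated nodes whose edge labellings have a consistent union $\Lambda$. Then $\{p_0,\neg p_j\}\cup\Lambda\in\mathit{Res}(\mathcal F_0)$.

Indeed, we can resolve the steps of the path in order. At each stage the only clash is on the current end node.

Let $u\leadsto v$, and take a $k$-pass with union $\Lambda_k(u,v)$. Deleting its cycles leaves a $k$-pass with a clean union. That union has the form $\Lambda_k(u',v')$ and is contained in $\Lambda_k(u,v)$, so the two are equal. By (P), $\mathit{Link}_k(u,v)\in\mathit{Res}(\mathcal F_0)$. Its resolvent with the exclusion $\{c_k,c_{k+1},\lambda,\mu\}$ is $\mathit{Tok}_k(u,v)$.

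A token for $(k,u)$ agrees with $\Lambda_k(u,v)$ on $\Theta$ and on register $k$. Its other labels concern register $k-1$, which differs from register $k+1$. So it clashes with $\mathit{Link}_k(u,v)$ only on $c_k$, and their resolvent contains $\mathit{Tok}_k(u,v)$. By (R) and then (S), the action $-\lambda$ passes from the token to $\mathit{Tok}_k(u,v)$, which is a token for $(k+1,v)$. Induction on $m$ gives the first claim under the first hypothesis.

Under the second hypothesis, resolve the start with the step from $c_k$ to $s_k$. The result $\{c_k,\lambda,\mu\}\cup[(k,1){=}1]$ is a token for $(k,u_0)$ and inherits $-\lambda$. Thus the first hypothesis holds.

Finally, suppose that the bodies include $\mathcal F_1$ and that $u_m$ is a trap word. Put $j=k+m$. Resolving the trap at $t_j$ with the step from $c_j$ to $t_j$ gives
$$\{c_j,\mu\}\cup[(j,1){=}0]\cup[(j,2){=}1].$$
This body is contained in $\mathit{Tok}_{j-1}(u_{m-1},u_m)$, so (S) gives it the action $-\lambda$. This is impossible, because it does not contain $\lambda$. ∎

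**Proof of Lemma 4.** *The actions $+q$ and $-\mu$.* A resolvent that retains $\neg q$ is a link with action $+q$. A member of $\mathcal B$ contained in a link lacks $\mu$, so it is a link with the same two nodes. A resolvent of a stop is a stop. A member of $\mathcal B$ contained in a stop has no negated node, so it is a stop. Hence (R) and (S) hold for these actions.

For the action $-\lambda$, we use the following claim.

**(∗)** Let $\Lambda$ be a clean labelling contained in a member of $\mathcal B$. If $\Lambda$ enables a walk from a node of $N_k$ to $c_j$, then $\Lambda$ is good for $k$ iff it is good for $j$.

The walk first meets $c_k$ and then consists of passes. If $\Lambda$ enables an $i$-pass, then $\Lambda\supseteq\Lambda_i(u,v)$ for some $u\leadsto v$. In that case $\Lambda$ is good for $i$ iff $u\in W$, and good for $i+1$ iff $v\in W$. These conditions are equivalent by hypothesis, which proves (∗).

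*Condition (R).* Let $\{q,\lambda,\mu\}\cup\Lambda'$ be marked. Any resolvent of it in $\mathcal B$ has the form $\{p,\lambda,\mu\}\cup\Lambda$, where $\Lambda\supseteq\Lambda'$ enables a non-empty walk from $p$ to $q$. No edge leaves an exit, so $p\in N_k$ for some $k$. If $\Lambda$ is not clean, the resolvent is marked. Otherwise $\Lambda'$ is clean too, and there are two cases.

- If $q=s_j$, the walk ends with the edge from $c_j$ to $s_j$. Then $\Lambda\supseteq[(j,1){=}1]$, so $\Lambda$ is good for $j$, since $W$ contains all start words.
- If $q\in N_j$, then $\Lambda'$ is good for $j$, and hence so is $\Lambda$. By Lemma 2, $\Lambda'$ enables a walk from $q$ to a checkpoint or an exit. This walk meets $c_j$.

In both cases $\Lambda$ is good for $j$ and enables a walk from $p$ to $c_j$. By (∗), the resolvent is marked.

*Condition (S).* Let $B=\{p,\lambda,\mu\}\cup\Lambda\in\mathcal B$ be marked, and let $B'\subseteq B$ be in $\mathcal B$. Then $B'$ is a stop with the single node $p$ and a labelling $\Lambda'\subseteq\Lambda$. If $p=s_k$, its origin must be the start at $s_k$, so $B'$ is marked. Assume that $p\in N_k$.

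Suppose that the origin of $B'$ is the trap at $t_j$. Then we are in case 2 of the lemma, so $\Lambda$ is clean and therefore good for $k$. It enables a walk from $p$ through $c_j$ to $t_j$, so it is good for $j$ by (∗). But it contains $[(j,1){=}0]$ and $[(j,2){=}1]$. Hence $W$ contains a trap word, a contradiction.

The origin is thus a start or an exclusion, and $\lambda\in B'$. If $\Lambda'$ is not clean, $B'$ is marked. Suppose that it is clean. Since it enables walks from $p$ to some $s_j$ or to two distinct checkpoints, one of the following holds.

- $\Lambda'$ enables the edge from $c_k$ to $s_k$. Then $\Lambda'$ is good for $k$.
- $\Lambda'$ enables a $(k-1)$-pass. Then $\Lambda'\supseteq\Theta\cup[k:v]$ for some word $v$. The consistent set $\Lambda$ contains $\Theta$, so it is clean and hence good for $k$. Therefore $v\in W$, and $\Lambda'$ is good for $k$.

In either case $B'$ is marked. ∎

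**Proof of Lemma 5.** (1) Consider resolving some $G^i_k$ with another of the twelve bodies or with a member of $\mathit{Res}(\mathcal F_1)$. The pivot cannot be a slot fact, $d$, $\lambda$ or $\mu$. The pivot $e_k$ yields $G^4_k$. The pivot $s_k$ would require $G^1_k$ or $G^4_k$ together with a link containing $\neg s_k$. Such a link contains $[(k,1){=}1]$, which also clashes with $Z_k$, so there is no resolvent.

Next we list the proper inclusions that involve the new bodies. Each $G^i_k$ mentions $d$ or $e_k$, so it is contained in no member of $\mathit{Res}(\mathcal F_1)$. Each member of $\mathit{Res}(\mathcal F_1)$ has a positive node, together with $\mu$ or a negated node. If it is contained in a new body, that body is therefore some $G^4_k$, and the member is a stop with the single node $s_k$. Such a stop has the start as its origin and is marked. Among the new bodies themselves, the only proper inclusions are $G^3_k\subset G^4_k$.

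(2) The size bound is immediate. We check minimality in $\mathit{Res}(\mathcal F_2)$.

- The bodies $G^1_k,G^2_k,G^3_k$ are minimal by the preceding paragraph.
- A member contained in a step is a link with the same nodes and a non-empty labelling. The step carries only one label, so the two are equal.
- A member contained in a terminal is a stop whose walks are all empty. Indeed, exclusions and starts carry no label, and no edge leaves $t_k$. This stop contains its origin. Distinct terminals are incomparable, so it equals the given terminal.

(3) Give $+e_k$ to $G^1_k$, give $-e_k$ to $G^2_k$, and give $-\lambda$ to $G^3_k$ and $G^4_k$. The only new resolution steps have pivot $e_k$, so (R) holds. The list of inclusions above gives (S).

(4) By (2) and Lemma 1, the bodies $G^3_k$, $G^4_k$ and $\{s_k,\lambda,\mu\}$ are all present. The body $G^4_k$ has an action, which by (S) belongs to the other two. Their only common literal is $\lambda$. ∎

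## B Proofs for Section 4

**Simple networks from logarithmic space.** Suppose that a fixed deterministic machine decides $u\leadsto v$ in logarithmic space, possibly with access to a further string $w$. We may assume that it keeps a step counter and begins by scanning all of $uv$.

Given $n$ and $w$, form its configuration graph, with two edges leaving each non-halting configuration, one for each value of the scanned bit of $uv$. Merge the accepting configurations. Take three copies of this graph. In copy $k$, label the edges so that $u$ is read from register $k$ and $v$ from register $k+1$. Identify its initial configuration with $c_{k+1}$ and its accepting configuration with $c_k$. Finally, add the exits.

A $k$-pass with a consistent union is exactly an accepting run on some pair $(u,v)$, and that union is $\Lambda_k(u,v)$. We thus obtain, in time polynomial in $n+|w|$, a simple network that implements $\leadsto$.

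**Configuration graphs.** Let $L\in\mathrm{PSPACE}$. Take a deterministic polynomial-space machine $M$ that decides $L$ and makes at least two steps on every input. For a given input length, encode its configurations as words of polynomial length, reserving the first two bits for a *tag*.

Put $u\leadsto v$ if both words are correctly tagged encodings and one of the two configurations is the successor of the other. All other words are isolated. This relation is symmetric and, for the tags below, decidable in logarithmic space. Each configuration has at most one successor. Hence, if a connected component contains a halting configuration, it contains exactly one, and all its configurations lead to it.

**Proof of Theorem 1.** Let $L$ be PSPACE-complete and let $w$ be an input. Tag the initial configuration on $w$ with $10$, the accepting configurations with $01$, and the others with $00$. Compute a simple network for $\leadsto$ and output $\mathcal F_2$. Its members have at most four literals.

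Suppose that $w\in L$, so that a path leads from a start word to a trap word. By Lemmas 1 and 5, a well-behaved equivalent would contain all members of $\mathcal F_1$ and give $-\lambda$ to each start. This contradicts Lemma 3.

Suppose that $w\notin L$. Let $W$ be the union of the components that contain start words. It contains no trap word. Lemma 4 and Lemma 5(1, 3) give a coherent assignment on $\mathit{Res}(\mathcal F_2)$, which is a well-behaved equivalent.

We have reduced the complement of $L$ to the problem, and PSPACE is closed under complement. ∎

**Proof of Theorem 2.** For $0\le i\le2^m$, let $u_i$ consist of a tag followed by $i$ written with $m+1$ bits. The tag is $10$ for $i=0$, is $01$ for $i=2^m$, and is $00$ otherwise. Let $\leadsto$ consist of the $2^m$ pairs $(u_i,u_{i+1})$. Take $\mathcal F=\mathcal F_2$ for a simple network of polynomial size that implements this relation. Its members are prime by Lemma 5(2). Part 1 follows as in Theorem 1.

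Let $\mathcal B\subseteq\mathit{Res}(\mathcal F)$ have fewer than $2^m/3$ members. For each $k$, a body contains $\Lambda_k(u,v)$ for at most one pair $(u,v)$. Hence there is an $i<2^m$ such that no member of $\mathcal B$ contains any $\Lambda_k(u_i,u_{i+1})$.

Let $W$ consist of all start words and $u_0,\dots,u_i$. Lemma 4 applies to $\mathcal B\cap\mathit{Res}(\mathcal F_1)$, and Lemma 5(3) extends the assignment to $\mathcal B$. ∎

**Proof of Lemma 6.** A labelling is true in $\mathcal D$ iff it is contained in $\Lambda_0(u,v)$. By the choice of nodes, no step is true in $\mathcal D$.

If the trap at $t_k$ were true, then $\Lambda_0(u,v)$ would contain both $[(k,1){=}0]$ and $[(k,2){=}1]$, so $u$ or $v$ would be a trap word. If $G^1_k$ were true, then $\Lambda_0(u,v)$ would contain both labels of $(k,1)$, which is impossible. Every other member of $\mathcal F_2$ contains $\lambda$. Since $\lambda$ occurs only positively, $\mathcal D\setminus\{\lambda\}$ satisfies the constraints.

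On the other hand, $\Lambda_0(u,v)$ enables a $0$-pass, so the exclusion $\{c_0,c_1,\lambda,\mu\}$ is true in $\mathcal D$. Thus $\mathcal D\setminus\{\lambda\}$ is a repair, and by minimality it is the only one without $\lambda$. It satisfies $c_0\wedge c_1\wedge\mu$, and the same exclusion shows that any repair satisfying this query lacks $\lambda$. The last assertion is the definition of foundedness for a single deletion. ∎

**Proof of Theorem 3.** Tag accepting configurations with $10$, rejecting ones with $01$, and the others with $00$. The relation now depends only on $m$. Let $\mathcal C_m=\mathcal F_2$ for its simple network. No component contains both a start word and a trap word, so part 1 follows from Lemmas 4 and 5, as in Theorem 1.

Let $u$ encode the initial configuration on $w$, let $v$ encode its successor, and put $\mathcal D_w=\mathcal D(u,v)$. Neither configuration is halting, so Lemma 6 applies. Let $\eta$ be any well-behaved set equivalent to $\mathcal C_m$. By Lemmas 1 and 5, its bodies include $\mathit{Res}(\mathcal F_2)$, and each start has the action $-\lambda$.

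*Suppose that $w\in L$.* By symmetry, there is a path of some length $j$ that begins at a start word and ends with the pair $u\leadsto v$. Apply Lemma 3 with $k\equiv1-j\pmod 3$. It gives $-\lambda$ to $\mathit{Tok}_0(u,v)$, which is true in $\mathcal D_w$. Hence $\mathcal D_w\setminus\{\lambda\}$ is founded.

*Suppose that $w\notin L$,* and assume that $-\lambda$ is an action of a body of $\eta$ that is true in $\mathcal D_w$. By Lemma 1 and (S), we may take this body to be prime, and so a member of $\mathit{Res}(\mathcal F_2)$. Every $G^i_k$ that contains $\lambda$ also contains $d\notin\mathcal D_w$. The body is therefore a stop $P\cup\Lambda\cup\{\lambda,\mu\}$ with $P\subseteq\mathcal D_w$ and $\Lambda\subseteq\Lambda_0(u,v)$.

For each $p\in P\setminus\{c_1\}$, observation (P) gives a link $\{c_1,\neg p\}\cup\Lambda_p$ with $\Lambda_p\subseteq\Lambda_0(u,v)$. Resolving with these links in turn yields a token for $(1,v)$, which has the action $-\lambda$ by (R). But a non-empty path leads from $v$ to a rejecting configuration, whose encoding is a trap word. This contradicts Lemma 3. By Lemma 6, $\mathcal D_w\setminus\{\lambda\}$ is not founded. ∎

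**Proof of Corollary 1.** By Theorem 3 and Lemma 6, $w\in L$ iff some repair of $\mathcal D_w$ under $\theta_{|w|}$, in the chosen semantics, lacks $\lambda$.

For each of the four semantics, as defined in Section 5.1 of Bienvenu and Bourgaux (2023), this is a $\Sigma^p_2$ question. One guesses a set of actions, together with an ordering in the well-founded case. The remaining conditions are polynomial-time tests and universal quantifications over subsets of that set.

Taking $\theta_m$ as advice gives $\mathrm{PSPACE}\subseteq\Sigma^p_2/\mathrm{poly}$. In particular $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$, which collapses the polynomial hierarchy (Yap 1983). ∎

## C Proofs for Section 5

**Proof of Theorem 4(1).** The grounding has polynomial size, and primality of a body can be tested in polynomial space. By Definition 4, $\mathit{fix}(\ell)$ is an action of $B$ iff there is a sequence of prime bodies $B_0,\dots,B_j=B$, all containing $\ell$, such that:

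- $B_0$ is contained in the body of an original AIC with the action $\mathit{fix}(\ell)$;
- each $B_{i+1}$ is contained in the resolvent of $B_i$ with some prime body.

Such a sequence can be guessed one body at a time, so the test is in PSPACE (Savitch 1970). Enumerating candidate repairs and supporting bodies then solves all three problems in polynomial space. ∎

**Proof of Theorem 4(2).** *The source problem.* For $\Sigma=\{0,1\}^h$ and $f:\Sigma^2\to\Sigma$, define $\Phi:\Sigma^m\to\Sigma^m$ by $\Phi(v)_y=f(v_{y-1},v_y)$, with cyclic indices in $\{1,\dots,m\}$. We can fix $h$ and $f$ so that:

- $f(a,a')$ begins with $1$ whenever $a'$ does;
- given $m\ge2$ and $v\in\Sigma^m$ beginning with $0$, deciding whether some $\Phi^i(v)$ begins with $1$ is PSPACE-hard.

To see this, take a deterministic linear-space machine for a PSPACE-complete language. Run it on a circular tape with the head moving clockwise at every step. A left move is simulated by shifting the tape contents once around the circle. The next contents of a cell then depend only on that cell and its predecessor. Reserve the first bit of each cell as a flag that is never reset. After accepting, the machine sets the flag of every cell it visits.

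*The AICs.* We use the constant $1$. The nodes of $N_k$ are the facts $C_k(x,y)$, with $c_k=C_k(1,1)$. The exits, $\lambda$ and $\mu$ are unary facts about $1$. There is a slot $\mathit{next}(x,y)$ for each pair of constants. Each register has $h$ slots for each constant $x$, which form its *cell* $x$. The slot $(k,1)$ is the first slot of cell $1$ in register $k$.

Consider any $k$, constants $x,y,x',y'$, a bit $b$, and symbols $a,a',a''\in\Sigma$ such that:

- $x'=x$ unless $y'=1$;
- $a''=f(a,a')$ if $b=1$.

For each such choice there is an edge into $C_k(x',y')$. It leaves $c_{k+1}$ if $(x,y)=(1,1)$, and $C_k(x,y)$ otherwise. Its labelling states that:

- $\mathit{next}(y,y')=1$, and also $\mathit{next}(x,x')=1$ if $y'=1$;
- $\mathit{next}(x,y)=b$;
- cells $x$ and $y$ of register $k+1$ hold $a$ and $a'$;
- cell $y$ of register $k$ holds $a''$.

Loops and edges with inconsistent labels are omitted. The exit edges are as in Definition 2.

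For fixed $k,b,a,a',a''$, the presence and form of an edge depend only on the equalities among $x,y,x',y'$ and $1$. Hence $\mathcal F_0$ is the grounding of finitely many constraints with inequalities, one for each choice of these parameters and each equality pattern, together with finitely many ground constraints. They are safe because every label contains a positive literal. We obtain $\eta$ by giving $+q$ to each step $\{p,\neg q\}\cup\Lambda$, giving $-\mu$ to each exclusion, and giving both $-\lambda$ and $-\mu$ to each start.

*The least extension exists.* Lemma 2 applies to the grounding over any domain. All stops in $\mathit{Res}(\mathcal F_0)$ contain $\lambda$ and $\mu$. Give each link its action $+q$, and give each stop both $-\lambda$ and $-\mu$. This assignment extends that of $\eta$, and it is coherent by the argument in the first paragraph of the proof of Lemma 4.

By induction on derivations, (R) forces $+q$ on every link and $-\mu$ on every stop. The intersection of all coherent assignments on $\mathit{Res}(\mathcal F_0)$ that extend that of $\eta$ therefore has non-empty action sets, and it is coherent. Every well-behaved extension restricts to one of these assignments, so the intersection is the least well-behaved extension.

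Moreover, every action of the reduced completion occurs, on the same body, in every well-behaved extension. This follows by induction on Definition 4, using Lemma 1, (R) and (S).

*The reduction.* Given $v\in\Sigma^m$, use the domain $\{1,\dots,m\}$. Let $\Theta$ give $\mathit{next}(x,y)$ the value $1$ if $y$ is the cyclic successor of $x$, and the value $0$ otherwise.

A $k$-pass with a clean union runs through all pairs $(x,y)$ in lexicographic order. It reads all of $\Theta$ and both registers, and it checks $f$ at every cell. Conversely, every pair of words that passes these checks yields such a pass. The network thus implements
$$u'\leadsto v'\iff u'=\Phi(v').$$

Put $u=\Phi(v)$ and $\mathcal D=\mathcal D(u,v)$. This database is computable in polynomial time, and its active domain is $\{1,\dots,m\}$. Let $W$ be the set of words from which zero or more applications of $\Phi$ produce a start word. We show that, for both completions, $\mathcal D\setminus\{\lambda\}$ is founded iff $v\in W$.

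*Suppose that $v\notin W$.* Flags are never reset, so $v'\in W$ iff $\Phi(v')\in W$ for every word $v'$. By Lemma 4, the $W$-assignment on $\mathit{Res}(\mathcal F_0)$ is a well-behaved extension.

No marked stop is true in $\mathcal D$. Indeed, neither $u$ nor $v$ is a start word, so no $s_k$ belongs to $\mathcal D$. Also, a labelling true in $\mathcal D$ is clean and consistent with each of $[0:u]$, $[1:v]$ and $[2:v]$. As $u,v\notin W$, it is good for no register. By Lemma 6, the repair is not founded for this extension. It is therefore not founded for the least extension or for the reduced completion.

*Suppose that $v\in W$.* Let $j\ge1$ be least such that $\Phi^j(v)$ is a start word, and put $u_i=\Phi^{j-i}(v)$. Then $u_0\leadsto\dots\leadsto u_j=v$, and only $u_0$ is a start word. Choose $k\equiv1-j\pmod3$.

The proof of Lemma 3 moves $-\lambda$ from the start at $s_k$ to $\mathit{Tok}_0(u,v)$. Each move resolves two bodies and passes to a body contained in their resolvent. These moves are also permitted by Definition 4, because all the bodies concerned are minimal in $\mathit{Res}(\mathcal F_0)$:

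- The start and the step from $c_k$ to $s_k$ are minimal by the arguments in Lemma 5(2).
- The token $\{c_k,\lambda,\mu\}\cup[(k,1){=}1]$ is minimal. A stop properly contained in it would have no labels, so it would contain its origin, which is impossible.
- A member contained in $\mathit{Link}_{k+i}(u_i,u_{i+1})$ is a link with the same nodes. Its labelling is clean and enables a $(k+i)$-pass, so it is all of $\Lambda_{k+i}(u_i,u_{i+1})$.
- A member contained in $\mathit{Tok}_{k+i}(u_i,u_{i+1})$ is a stop with the single node $c_{k+i+1}$. Its labelling does not enable the edge to $s_{k+i+1}$, since $u_{i+1}$ is not a start word. It therefore enables a $(k+i)$-pass and is again all of $\Lambda_{k+i}(u_i,u_{i+1})$.

Thus $\mathit{Tok}_0(u,v)$ has the action $-\lambda$ in the reduced completion, and hence in the least extension. It is true in $\mathcal D$, so $\mathcal D\setminus\{\lambda\}$ is founded in both.

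This proves hardness of repair checking. By Lemma 6, $v\in W$ iff the fixed query $c_0\wedge c_1\wedge\mu$ holds under brave semantics, and $v\notin W$ iff the fixed query $\lambda$ holds under CQA semantics. ∎
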